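# How Often Can a Tuning Curve Turn? Regularization versus Power Weighting in Context-Aware Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The COALA framework offers two ways to control how strongly a low-rank approximation depends on calibration data: adding $\mu I$ to the Gram matrix of the activations, and raising this matrix to a power $\alpha$. We ask how many times the approximation error can switch between decreasing and increasing as either parameter varies. For a weight matrix of rank $d$ and target rank $r$, the held-out error is generically an algebraic function of $\mu$ of degree $\binom dr$, so elimination gives only an exponential bound.

We prove that the error nevertheless has at most $d^4$ monotone pieces, for all data and all ranks, and that $d(d+1)/2-1$ pieces occur. Consequently, the worst-case pseudo-dimension of tuning $\mu$ is $\Theta(\log d)$. The proof averages Wronskians over the monodromy group of a symmetric pencil, and it extends to compressed ReLU networks. For the exponent no polynomial bound exists. On an $n\times n$ layer, even the relative calibration error can alternate $n^{\Omega(\log n)}$ times between almost $0$ and almost $1$.

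## 1 Introduction

Context-aware compression replaces a weight matrix $W\in\mathbb R^{m\times n}$ by a low-rank matrix that reproduces its action on calibration activations $X\in\mathbb R^{n\times k}$. Parkina and Rakhuba [1] consider two families of such approximations. The first is regularized:
$$
W_\mu\in\arg\min_{\operatorname{rank}(W')\le r}\ \|(W-W')X\|_F^2+\mu\|W-W'\|_F^2. \tag{1}
$$
The second is weighted by a power of the Gram matrix:
$$
W^{(\alpha)}\in\arg\min_{\operatorname{rank}(W')\le r}\ \|(W-W')(XX^\top)^{\alpha/2}\|_F^2. \tag{2}
$$
The values $\alpha=0,1,2$ give PiSSA [2], COALA and CorDA [3]. Both families connect the truncated SVD of $W$ to the approximation that best fits $X$.

To select a parameter, one evaluates the error on held-out activations and looks for the minimum of the resulting *tuning curve*. The number of turns of this curve bounds its number of local minima, and it limits how far the selection can overfit the held-out data. We ask how large this number can be. Three features make the question harder than for ordinary ridge regression.

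**Exponential degree.** A ridge regression estimator is a rational function of its parameter. The matrix $W_\mu$ selects $r$ of $d=\operatorname{rank}(W)$ eigenvectors, and a polynomial equation for its error is generically satisfied by all $\binom dr$ selections.

**Closing gaps.** The estimate of [1, Theorem 1] controls $W_\mu$ near $\mu=0$ through a spectral gap. Elsewhere on the path the gap can be arbitrarily small, and where it closes $W_\mu$ can jump.

**Shared parameter.** In [1, Section 6.1], layer $\ell$ uses $\mu_\ell=c_\ell\lambda$, with a precomputed $c_\ell$ and one global $\lambda$. All layers therefore move at once.

We show that the two families behave very differently.

- For (1), every tuning curve has at most $d^4$ monotone pieces (Theorem 1), and quadratically many occur at every rank (Theorem 2). This determines the pseudo-dimension of tuning $\mu$ up to a factor $2+o(1)$. For ReLU networks of fixed depth, the bound remains polynomial in the width (Theorem 3).
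- For (2), the calibration error itself can have superpolynomially many oscillations of almost the largest possible amplitude (Theorem 4). Along (1), the same error is monotone.

## 2 Related Work

The regularization paths of the Lasso and of support vector machines can have exponentially many pieces [4, 5]. Cross-validation curves of ridge regression need not be quasiconvex [6]. In data-driven algorithm design, oscillation counts give sample complexity bounds [7], and Corollary 1 uses this argument. General bounds for parameters acting through an inner optimization problem are given in [8, 9]. The bounds of [9] grow at least linearly with the number of inner variables, unless the solution path has an explicit description of low degree. For (1) that degree is exponential, yet we obtain a logarithmic bound.

Counting real zeros with Wronskians is due to Voorhoeve and van der Poorten [10]. Koiran, Portier and Tavenas [11] apply the method to sums of products of powers of polynomials. Binyamini, Kiro, Logunov, Novikov and Zakharov [12] apply it to sums of radicals. In those settings the Wronskians factor explicitly, whereas ours may themselves have exponential degree. The additional step here is to bound their zeros on average over all conjugate bases, which works because all eigenvalues of a symmetric matrix are real.

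Sums of branches of algebraic functions also appear as Abelian integrals over zero-cycles, where the sharp number of complex zeros over all branches is factorial [13]. The recent preprint [14] obtains a polynomial bound for zeros of Abelian integrals, also using Wronskians and analytic continuation. It is close in spirit to Theorem 1. We do not use it, and we have not determined whether its method adapts to spectral projectors.

The combinatorial input to Theorem 4 is Carstensen's lower bound for parametric shortest paths [15], developed further in [16, 17]. Its connection with Newton polytopes and algebraic computation is studied in [18]. Our contribution is to realize it inside problem (2).

## 3 Tuning Curves

Throughout, $d=\operatorname{rank}(W)$ and $1\le r<d$. After writing the outputs in an orthonormal basis of the range of $W$, we may assume that $W$ has $d$ rows. For a symmetric matrix $M$ whose $r$-th and $(r+1)$-th largest eigenvalues differ, let $P_r(M)$ be the orthogonal projector onto its $r$ leading eigenvectors. By [1, Propositions 1 and 3],
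$$
W_\mu=P_r(A+\mu B)\,W,\qquad W^{(\alpha)}=P_r\big(W(XX^\top)^\alpha W^\top\big)\,W,
$$
where $A=WXX^\top W^\top$ and $B=WW^\top$. We allow real $\alpha\ge0$. A parameter value is *admissible* if the projector is defined, and all curves are considered on admissible values only.

For held-out activations $Y$ with $n$ rows, set
$$
E_Y(\mu)=\|(W-W_\mu)Y\|_F^2,\qquad F_Y(\alpha)=\|(W-W^{(\alpha)})Y\|_F^2 .
$$
With $C=WYY^\top W^\top$, we have
$$
E_Y(\mu)=\operatorname{tr}C-\operatorname{tr}\big(C\,P_r(A+\mu B)\big). \tag{3}
$$
Every positive semidefinite $C$ arises in this way, from $Y=W^{+}C^{1/2}$. The same is true of $A$.

**Definition 1.** For a real function $f$ on a subset of $\mathbb R$, let $\operatorname{osc}(f)$ be the supremum of all $N$ for which there are points $t_0<\dots<t_N$ such that the differences $f(t_i)-f(t_{i-1})$ are nonzero and alternate in sign.

Thus $\operatorname{osc}$ counts monotone pieces and allows jumps. A function on an open set with $N$ strict local minima has $\operatorname{osc}(f)\ge 2N$. For comparison with Theorem 4, we record a standard fact.

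**Proposition 1.** *The calibration error $E_X(\mu)$ is nondecreasing.*

*Proof.* Let $\mu<\mu'$, and let $(a,b)$ and $(a',b')$ be the two squared norms in (1) at the respective solutions. Then $a+\mu b\le a'+\mu b'$ and $a'+\mu'b'\le a+\mu'b$. Adding the inequalities gives $b'\le b$, and the first one then gives $a\le a'$. ∎

## 4 Counting Zeros by Averaging

Consider real symmetric pencils $M_\ell(t)=A_\ell+tB_\ell$ of sizes $d_\ell\ge2$, for $\ell=1,\dots,L$. Let $\Delta(t)$ be the product of the discriminants of their characteristic polynomials. We call the family *generic* if every $B_\ell$ has simple spectrum and all complex roots of $\Delta$ are simple. For a generic family, put
$$
D=\sum_\ell d_\ell,\qquad s=\deg\Delta=\sum_\ell d_\ell(d_\ell-1).
$$
Since $\Delta\ge0$ on $\mathbb R$, none of its simple roots is real. Hence the ordered eigenvalues $\theta_{\ell,1}(t)>\dots>\theta_{\ell,d_\ell}(t)$ and their rank-one spectral projectors $\Pi_{\ell,i}(t)$ are real-analytic on all of $\mathbb R$.

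These functions continue analytically along paths in $\mathbb C\setminus\{\Delta=0\}$. Continuation along a loop based at $0$ permutes them within each pencil. Let $G$ be the resulting finite permutation group, the *monodromy group*.

**Lemma 1.** *If every $B_\ell$ has simple spectrum, then the family is generic for all $(A_1,\dots,A_L)$ outside a proper algebraic subset. A generic family has the following properties.*

1. *All branches of the projectors are holomorphic at infinity.*
2. *Near a root $t_0$ of $\Delta$, all projectors are holomorphic except two from the same pencil. These two have the form $H_1(t)\pm(t-t_0)^{-1/2}H_2(t)$, with $H_1,H_2$ holomorphic.*
3. *If $L=1$, then $G$ is the full symmetric group, and all eigenspaces of $M_1(t)$ are one-dimensional for every $t\in\mathbb C$.*

*Proof.* See Appendix B. ∎

Fix a generic family. Let $\mathcal A$ be the real algebra generated by the entries of all $\Pi_{\ell,i}$ and their derivatives. By analytic continuation, $G$ acts on $\mathcal A$ by automorphisms that commute with differentiation. The action only permutes indices, so *every conjugate of an element of $\mathcal A$ is again real-valued and analytic on the whole real line*.

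We say that $g\in\mathcal A$ has *order at most $\kappa$* if all its branches are $O(|t-t_0|^{-\kappa})$ near every root $t_0$ of $\Delta$. We write $Z(g)$ for the number of real zeros with multiplicity, and $\operatorname{Wr}$ for the Wronskian.

**Proposition 2.** *Let $V\subset\mathcal A$ be a $G$-invariant subspace with basis $g_1,\dots,g_K$. Suppose that $w_j=\operatorname{Wr}(g_1,\dots,g_j)$ has order at most $\kappa_j\ge0$ for each $j$. Then every nonzero $f\in V$ satisfies*
$$
Z(f)\le K-1+2s\sum_{j=1}^K\kappa_j .
$$

*Proof.* The $w_j$ are nonzero, because the $g_i$ are analytic and linearly independent. The product $\prod_{\sigma\in G}\sigma w_j$ is therefore a nonzero single-valued function on $\mathbb C\setminus\{\Delta=0\}$. It is bounded at infinity and has poles of order at most $\kappa_j|G|$ at the $s$ roots of $\Delta$. So it is a rational function with at most $s\kappa_j|G|$ zeros. Each factor is analytic on $\mathbb R$, so the real zeros of the factors add up, and
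$$
\frac1{|G|}\sum_{\sigma\in G}Z(\sigma w_j)\le s\kappa_j. \tag{4}
$$
For each $\sigma$, the functions $\sigma g_1,\dots,\sigma g_K$ form another real basis of the same space $V$, with Wronskians $\sigma w_j$. The Voorhoeve–van der Poorten inequality (Theorem 5 in Appendix A), applied to $f$ in this basis, gives
$$
Z(f)\le K-1+2\sum_{j=1}^K Z(\sigma w_j).
$$
The left side does not depend on $\sigma$. Average over $G$ and apply (4). ∎

The size of $G$, which is the source of the exponential degree, does not appear in the bound.

## 5 Tuning Curves with Regularization

**Theorem 1.** *For all $W$, $X$, $Y$ and $r$,*
$$
\operatorname{osc}(E_Y)\le d^4 .
$$
*More generally, consider $L$ weight matrices of rank at most $d$, each with its own fixed calibration data, held-out data and target rank. If $\mu_\ell=c_\ell\lambda$ with constants $c_\ell\ge0$, then the sum of their held-out errors, as a function of $\lambda$, has $\operatorname{osc}\le L^3d^4$.*

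*Proof.* See Appendix C.1. ∎

No lower bound on the gap and no condition number enter this estimate. The next theorem shows that quadratically many turns occur and that the exponential degree is typical.

**Theorem 2.** *Suppose that the nonzero singular values of $W$ are distinct and that $k\ge d$. Put $h=d(d+1)/2$. For all $X$ outside a proper algebraic subset of $\mathbb R^{n\times k}$, every $\mu$ is admissible, and the following hold for every $r$.*

1. *Every open interval in $(0,\infty)$ contains $h$ points at which $E_Y$, for suitable $Y$, takes any prescribed values up to a common additive constant. In particular, $\operatorname{osc}(E_Y)\ge h-1$ for some $Y$.*
2. *Every nonconstant $E_Y$ is an algebraic function of degree exactly $\binom dr$.*

*Proof.* See Appendix C.2. ∎

Quadratic upper bounds hold for oscillations of fixed relative amplitude, and for all oscillations when $r=1$ or $r=d-1$.

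**Proposition 3.** *For all $W,X,Y,r$, the total variation of $E_Y$ is at most $\binom d2\|WY\|_F^2$, and*
$$
\operatorname{osc}(E_Y)\le 1+3d(d-1)\binom{d-2}{r-1}.
$$

*Proof.* See Appendix C.3. ∎

The second bound is the one given by elimination. Together with Theorem 2, it shows that the worst case at rank one is $\Theta(d^2)$. When $r$ is a fixed fraction of $d$, as in model compression, this bound is exponential.

**How much held-out data does the choice of $\mu$ need?** Fix $W$, $X$ and $r$. Examples $Y_1,\dots,Y_q$ are *shattered* if there are thresholds $\tau_j$ such that the vector $\big(\mathbf 1[E_{Y_j}(\mu)>\tau_j]\big)_{j\le q}$ takes all $2^q$ values as $\mu$ varies. The largest such $q$ is the *pseudo-dimension* of tuning $\mu$. The same definition applies to other parameters and losses.

**Corollary 1.** *The pseudo-dimension $q$ of tuning $\mu$ satisfies $2^q\le qd^4+1$, and hence $q\le(4+o(1))\log_2d$. For $W$ and $X$ as in Theorem 2, it is at least $\lfloor\log_2h\rfloor\ge 2\log_2d-2$.*

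*Proof.* By Theorem 1, each indicator changes at most $d^4$ times as $\mu$ increases. So at most $qd^4+1$ vectors occur. For the lower bound, label $2^q\le h$ of the points in Theorem 2 by distinct binary strings. Choose $Y_j$ so that, up to an additive constant, $E_{Y_j}$ equals the $j$-th bit of the label at each of these points. ∎

For example, if $d=4096$ and $r=1024$, the algebraic degree exceeds $2^{3000}$, while the pseudo-dimension is at most $53$. For independent examples and losses in $[0,1]$, the standard uniform convergence theorem (recalled in [9]) shows that $O\big((\log d+\log(1/\delta))/\varepsilon^2\big)$ examples suffice to select an $\varepsilon$-optimal $\mu$ with probability $1-\delta$. No grid and no restriction on the range of $\mu$ are needed.

The method also applies to the output of a whole network.

**Theorem 3.** *Consider a feed-forward ReLU network with $L$ affine layers of width at most $w$. Compress its weight matrices by (1), with fixed calibration matrices and $\mu_\ell=c_\ell\lambda$. Let $g(\lambda)$ be any linear functional of the output of the compressed network at a fixed input. Then*
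$$
\operatorname{osc}(g)\le\big(1+40\,w\,(Lw)^{3L+2}\big)^L .
$$

*Proof.* See Appendix C.4. ∎

As in Corollary 1, the pseudo-dimension of tuning $\lambda$ for such outputs is $O(L^2\log(Lw))$. This also bounds the VC dimension of the corresponding family of binary classifiers.

## 6 Tuning Curves with Power Weighting

The calibration error $F_X(\alpha)$ is smallest at $\alpha=1$. In view of Proposition 1, one might expect it to grow steadily as $\alpha$ moves toward PiSSA or toward CorDA. This fails, and so does every polynomial analogue of Theorem 1.

**Theorem 4.** *There is a constant $c>0$ such that the following hold for all sufficiently large $n$, with $r=1$.*

1. *For every $\varepsilon\in(0,1/2)$ and every open interval $J\subset(0,\infty)$, there are $W\in\mathbb R^{n\times n}$, an invertible diagonal $X$, and admissible points $\alpha_0<\dots<\alpha_N$ in $J$, with $N\ge n^{c\log n}$, at which*
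$$
\frac{F_X(\alpha_i)}{\|WX\|_F^2}
$$
*is alternately less than $\varepsilon$ and greater than $1-\varepsilon$.*
2. *There are $W\in\mathbb R^{n\times n}$ and an invertible diagonal $X$ for which the pseudo-dimension of tuning $\alpha$ is at least $c\log^2n$.*

*Proof.* See Appendix D. ∎

Thus even the total variation of the relative error is superpolynomial, in contrast with Proposition 3. In the construction, each input feature represents an edge of a graph, and raising its variance to the power $\alpha$ makes the logarithm of the edge weight affine in $\alpha$. One coordinate of the leading eigenvector is then a signed sum over paths, dominated by a parametric shortest path.

## 7 Limitations

For general $r$, we do not determine the exact growth between $d^2$ and $d^4$. For power weighting we prove only lower bounds, and the construction does not control the condition number of $X$. The lower bounds concern the worst case and do not predict the curves of a particular trained model. Theorem 3 does not cover softmax attention, independent parameters in different layers, or calibration matrices that are recomputed after earlier layers are compressed.

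## 8 Conclusion

Regularization and power weighting connect the same two approximations, but their tuning curves have different complexity. Along the regularization path, the held-out error turns only polynomially often despite its exponential algebraic degree, so logarithmically many examples suffice for tuning. Along the power path, even the calibration error can oscillate superpolynomially often.

## A Basics of Zero Counting and Parametric Paths

We use two results from the literature.

**Theorem 5** (Voorhoeve–van der Poorten). *Let $g_1,\dots,g_K$ be linearly independent real-analytic functions on $\mathbb R$. Every nonzero $f$ in their real span satisfies*
$$
Z(f)\le K-1+2\sum_{j=1}^KZ\big(\operatorname{Wr}(g_1,\dots,g_j)\big).
$$

*Proof.* For $f=g_1+\dots+g_K$, see [10] or Theorem 21 in the arXiv version of [11]. In general, let $j$ be the last index with a nonzero coefficient in $f$. Apply that case to $g_1,\dots,g_{j-1},\,f-g_1-\dots-g_{j-1}$. The first $j$ Wronskians change only by nonzero constant factors. ∎

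**Theorem 6** (Carstensen). *There is $c_0>0$ such that, for every large $\nu$, some directed acyclic graph on $\nu$ vertices, with edge costs affine in a real parameter, has the following property. There are at least $\nu^{c_0\log\nu}$ parameter values at which the shortest source-to-sink paths are unique and pairwise distinct.*

*Proof.* See [15]. For this formulation, see Lemma 14 and the proof of Theorem 1 in the arXiv version of [17]. ∎

## B Generic Pencils

*Proof of Lemma 1.*

**Density.** The coefficient of $t^s$ in $\Delta$ is the product of the discriminants of the $B_\ell$, a nonzero constant. The discriminant of $\Delta$ is therefore a polynomial in the entries of the $A_\ell$, and it suffices to find one generic family.

Diagonalize each $B_\ell=\operatorname{diag}(b_\ell)$. Choose vectors $a_\ell$ such that the crossing times of the lines $a_{\ell,i}+tb_{\ell,i}$ and $a_{\ell,j}+tb_{\ell,j}$ are distinct over all $\ell$ and $i<j$. Put $A_\ell=\operatorname{diag}(a_\ell)+\eta\mathbf 1\mathbf 1^\top$. For $\eta=0$, all roots of $\Delta$ are real and have multiplicity exactly two.

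Let $\eta\ne0$ and let $t$ be real. The matrix $\Lambda=\operatorname{diag}(a_\ell+tb_\ell)$ has at most one pair of equal diagonal entries. Suppose that $\theta$ is a multiple eigenvalue of $\Lambda+\eta\mathbf 1\mathbf 1^\top$. It has an eigenvector $u$ orthogonal to $\mathbf 1$. Then $\Lambda u=\theta u$, and $u$ has at least two nonzero entries, so $\theta=\Lambda_{ii}=\Lambda_{jj}$ is the repeated entry. For any eigenvector $v$ of $\theta$, row $i$ of the eigenvalue equation gives $\mathbf 1^\top v=0$. Hence $v$ is proportional to $e_i-e_j$, a contradiction.

Thus $\Delta$ has no real roots when $\eta\neq0$. For small $\eta\ne0$, each double root must split into two nonreal conjugate roots, and all roots are simple.

**Property 1.** The projectors are those of $B_\ell+A_\ell/t$. They are holomorphic in $1/t$ near $0$, because $B_\ell$ has simple spectrum.

**Property 2.** Only one pencil $M(t)=A+tB$ has a multiple eigenvalue at $t_0$. Let $p(t,\theta)=\det(\theta I-M(t))$. The Sylvester matrix of $p$ and $\partial_\theta p$ has corank one at $t_0$, since its determinant has a simple zero there. Hence $p(t_0,\cdot)$ has one double root, and its other roots are simple.

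Near $t_0$, the polynomial $p$ therefore splits into linear factors and one quadratic factor $(\theta-\beta(t))^2-\gamma(t)$, all with holomorphic coefficients. The function $\gamma$ has a simple zero at $t_0$. The projector belonging to an eigenvalue $\theta$ is
$$
\frac{\operatorname{adj}(\theta I-M(t))}{\partial_\theta p(t,\theta)}.
$$
For the simple roots it is holomorphic. For $\theta=\beta\pm\sqrt\gamma$ it equals $H(\pm\tau)/(\pm\tau)$, where $\tau=(t-t_0)^{1/2}$ and $H$ is holomorphic. Separating the even and odd parts of $H$ gives the stated form.

**Property 3.** The local factorization shows that the affine curve $p=0$ is smooth. Its projective closure meets the line at infinity in $d_1$ distinct points, so it is smooth there too. A smooth projective plane curve is irreducible, and therefore $G$ is transitive. It is generated by loops around the roots of $\Delta$, which act as transpositions. A transitive group generated by transpositions is the full symmetric group.

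Finally, an eigenspace of dimension at least two would make the adjugate vanish. Both $\partial_\theta p=\operatorname{tr}(\operatorname{adj})$ and $\partial_tp=-\operatorname{tr}(B\operatorname{adj})$ would then vanish at a point of the curve, contradicting smoothness. ∎

## C Proofs for the Regularized Problem

All upper bounds reduce to generic families. Indeed, $P_r$ is continuous wherever it is defined. Strict inequalities among the values of a curve at finitely many admissible points therefore survive small symmetric perturbations of the $A_\ell$ and $B_\ell$, with all other data held fixed. By Lemma 1, such a perturbation can be chosen generic.

For generic families we prove the bounds on all of $\mathbb R$. We use the fact that a nonconstant analytic function satisfies $\operatorname{osc}(f)\le Z(f')+1$.

### C.1 Proof of Theorem 1

Put $y_{\ell,i}=\operatorname{tr}(C_\ell\Pi_{\ell,i})$, and let $V$ be the span of the derivatives $y'_{\ell,i}$. This space is $G$-invariant. By (3), it contains the derivative of the total error $f$. Since $\sum_iy_{\ell,i}=\operatorname{tr}C_\ell$ is constant, $K=\dim V\le D-1$.

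Fix a root $t_0$ of $\Delta$ and a continuation to its neighborhood. By Lemma 1, every element of $V$ has the form
$$
(\text{holomorphic function})+(\text{constant})\cdot\psi',\qquad \psi(t)=(t-t_0)^{-1/2}\operatorname{tr}(C_\ell H_2(t)),
$$
with the same $\psi$ for all elements.

Expand a Wronskian of $j$ such functions by multilinearity in its columns. Terms containing two columns generated by $\psi'$ vanish. Each remaining term has at most one singular column, and its entries are multiples of $\psi',\dots,\psi^{(j)}$. So the Wronskian has order at most $j+\tfrac12$.

If $f$ is constant, there is nothing to prove. Otherwise Proposition 2 gives
$$
\operatorname{osc}(f)\le K+2s\sum_{j=1}^K\Big(j+\frac12\Big)=K+sK(K+2)\le(s+1)D^2 .
$$
Since $s+1\le Ld^2$ and $D\le Ld$, this is at most $L^3d^4$. ∎

### C.2 Proof of Theorem 2

The matrix $B$ has simple spectrum. The polynomial map $X\mapsto A$ covers all positive definite matrices, because $k\ge d$. By Lemma 1, the pencil $M(t)=A+tB$ is generic for $X$ outside a proper algebraic subset. In that case every $\mu$ is admissible.

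For a symmetric $C$, put $y_i=\operatorname{tr}(C\Pi_i)$. For an $r$-element set $I$, put $f_I=\sum_{i\in I}y_i$. Since $G$ is the full symmetric group, the conjugates of $f=\operatorname{tr}(CP_r(M(t)))$ are exactly the functions $f_I$.

**Part 1.** We claim that $f\equiv0$ implies $C=0$. If $f\equiv0$, then all $f_I$ vanish. Comparing sets that differ in one element shows that all $y_i$ are equal, and hence zero. Thus $\Pi_iC\Pi_i=y_i\Pi_i=0$ for all $i$. The matrix
$$
S(t)=\sum_{i\ne j}\frac{\Pi_iC\,\Pi_j}{\theta_i-\theta_j}
$$
therefore satisfies
$$
S^\top=-S,\qquad MS-SM=C.
$$
It is invariant under continuation, has at most power growth at the roots of $\Delta$, and is $O(1/t)$ at infinity. So it is rational.

Suppose that $S$ has a pole at $t_0$. Its leading Laurent coefficient is a nonzero antisymmetric matrix commuting with $M(t_0)$. All eigenspaces of $M(t_0)$ are one-dimensional, so every matrix commuting with it is a polynomial in $M(t_0)$, and hence symmetric. This is a contradiction. Thus $S$ has no poles and vanishes at infinity. It follows that $S=0$ and $C=0$.

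By the claim, the functions $f$ form a space of dimension $h$ as $C$ varies. They are analytic, so their restrictions to any open interval also form a space of dimension $h$. Hence the interval contains $h$ points at which their values can be prescribed arbitrarily. Adding a large multiple of the identity makes $C$ positive definite and changes $f$ only by a constant. Formula (3) completes the proof.

**Part 2.** Suppose that $f_I=f_{I'}$ with $I\ne I'$. Choose $a\in I\setminus I'$ and $b\in I'\setminus I$. Apply the transposition $(a\,b)$ to $f_I-f_{I'}=0$ and subtract the original identity. This gives $y_a=y_b$. Applying $G$ shows that all $y_i$ coincide, so they equal $\operatorname{tr}(C)/d$ and $f$ is constant. A nonconstant $f$ therefore has exactly $\binom dr$ distinct branches, and this number is its degree. ∎

### C.3 Proof of Proposition 3

We keep the notation of C.2 and assume that the pencil is generic, so $s=d(d-1)$.

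First let $C=uu^\top$ with $\|u\|_2=1$. Then $0\le y_i\le1$ on $\mathbb R$ and $\sum_iy_i=1$. For all but finitely many $a$, the product $\prod_i(y_i-a)$ is a nonzero rational function. It is bounded at infinity and has at most a simple pole at each root of $\Delta$, so it has at most $s$ zeros.

Integrating this count over $a\in[0,1]$ shows that the total variations of the $y_i$ sum to at most $s$. Since $\sum_{i\le r}y_i=1-\sum_{i>r}y_i$, the total variation of $f$ is at most $s/2$. The spectral decomposition of a general positive semidefinite $C$ gives the bound $\frac s2\operatorname{tr}C=\binom d2\|WY\|_F^2$.

For the second bound, let $f$ be nonconstant and consider the nonzero rational function $\prod_If_I'$. At a root of $\Delta$, the factor $f_I'$ is holomorphic unless $I$ contains exactly one of the two colliding indices. There are $2\binom{d-2}{r-1}$ such sets, and each contributes order at most $3/2$. The product is bounded at infinity, so $Z(f')\le3s\binom{d-2}{r-1}$. ∎

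### C.4 Proof of Theorem 3

The compressed weights depend linearly on the projectors, and the output depends continuously on the weights. So we may assume that the family is generic. Let $P(t)$ be the block-diagonal $D\times D$ matrix of the selected projectors, where $D\le Lw$. It is the sum of a fixed subset of the $D$ matrices $\Pi_a$, where $a=(\ell,i)$ and each matrix is placed in its own block.

Let $\varphi(t)$ be a polynomial of degree at most $L$ in the entries of $P(t)$. We first show that each of $\varphi$ and $\varphi'$ either vanishes identically or has at most $N=40D^{3L+2}$ real zeros.

Since $\operatorname{tr}P$ is a nonzero constant, we can homogenize and write $\varphi=\Phi(P,\dots,P)$ with an $L$-linear form $\Phi$. Let $V$ be spanned by all functions $\Phi(\Pi_{a_1},\dots,\Pi_{a_L})$ and their first derivatives. This space is $G$-invariant, contains $\varphi$ and $\varphi'$, and has dimension at most $K_0=2D^L$. Its elements have order at most $L/2+1$. A Wronskian of at most $K_0$ elements therefore has order at most $K_0(L/2+K_0)\le2K_0^2$. Proposition 2 bounds the number of zeros by $K_0+4D^2K_0^3\le N$.

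On an interval where the activation pattern of the first $\ell$ layers is fixed, every pre-activation of the next layer coincides with such a function $\varphi$. Fixing the next pattern splits the interval into at most $wN+1$ parts. After $L-1$ steps, $g$ itself coincides with such a function on each part. One more subdivision, at its critical points, makes it monotone on each part. Since $g$ is continuous, $\operatorname{osc}(g)\le(wN+1)^L$. ∎

## D Proof for the Power-Weighted Problem

We will use the following observation. For any vectors $x_j$ and real numbers $\gamma_j$,
$$
\sum_je^{\gamma_j\alpha}\,x_jx_j^\top=W(XX^\top)^\alpha W^\top, \tag{5}
$$
where $W$ has columns $x_j$ and $X=\operatorname{diag}(e^{\gamma_j/2})$. Standard basis vectors are denoted by $\mathbf e_u$ below.

*Proof of Theorem 4.*

**Step 1: signed path sums.** Take the graph of Theorem 6, with source $o$, and delete the vertices that lie on no source-to-sink path. Assign levels by a topological order. Subdivide the edges so that each joins consecutive levels, keeping the cost of an original edge on one of its parts. The new graph has at most $\nu^3$ vertices and at most $\nu^3$ edges. All its source-to-sink paths have the same length $\rho$.

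By an affine change of parameter, place the $N_0\ge\nu^{c_0\log\nu}$ distinguished values $\alpha_i$ inside $J$, all strictly on the same side of $1$. Let $\pi_i$ be the shortest path at $\alpha_i$, and let $\omega_a(\alpha)$ be the cost of edge $a$. For edge signs $\xi_a\in\{\pm1\}$, define the sum over source-to-sink paths
$$
\varphi_\xi(\alpha)=\sum_{\pi}\ \prod_{a\in\pi}\xi_a\,e^{-T\omega_a(\alpha)} .
$$
Fix $T$ so large that, at every $\alpha_i$, the term of $\pi_i$ is larger in absolute value than all the others together. Then
$$
\operatorname{sign}\varphi_\xi(\alpha_i)=\chi_i(\xi):=\prod_{a\in\pi_i}\xi_a .
$$

Let $q$ be the largest integer with $4^q<N_0$, and choose $\xi^1,\dots,\xi^q$ independently and uniformly. The paths $\pi_i$ are distinct nonempty edge sets. Hence the $N_0$ vectors $(\chi_i(\xi^j))_{j\le q}$ are uniform in $\{\pm1\}^q$ and pairwise independent. By Chebyshev's inequality, a given sign vector is missed with probability at most $2^q/N_0$. Since $4^q<N_0$, we can fix the signs so that all $2^q$ vectors occur. Note that $q=\Omega(\log^2\nu)$, and that $q\le\nu$ because $N_0\le2^\nu$.

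**Step 2: an eigenvector that computes the sums.** Glue $q$ copies of the graph at their source $o$. Give copy $j$ the signs $\xi^j$, and call its sink $z_j$. Define
$$
Q(\alpha)=\sum_{a=(u,u')}e^{-T\omega_a(\alpha)}(\mathbf e_u+\xi_a\mathbf e_{u'})(\mathbf e_u+\xi_a\mathbf e_{u'})^\top,
\qquad M(\alpha)=\mathbf e_o\mathbf e_o^\top+\delta Q(\alpha).
$$
For $\delta>0$ this has the form (5). The corresponding $W$ has full row rank, because the graph is connected.

Fix one of the finitely many $\alpha_i$ and let $\delta\to0$. The leading eigenvalue $\theta=1+O(\delta)$ of $M$ is simple, with unit eigenvector $v=\mathbf e_o+O(\delta)$. Let $\tilde v$ and $\tilde Q$ be obtained by deleting the index $o$, and let $b$ be column $o$ of $Q$ with that index deleted. The eigenvalue equation gives
$$
\tilde v=v_o\sum_{l\ge1}(\delta/\theta)^l\,\tilde Q^{\,l-1}b .
$$
The $z_j$-entry of $\tilde Q^{\,l-1}b$ is a weighted sum over undirected walks of length $l$ from $o$ to $z_j$ that do not return to $o$, with loops allowed. Each step changes the level by at most one. So there are no such walks for $l<\rho$, and those with $l=\rho$ are exactly the directed paths in copy $j$. Therefore
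$$
v_{z_j}/v_o=\delta^\rho\varphi_{\xi^j}(\alpha_i)+O(\delta^{\rho+1}).
$$
Fix $\delta$ so small that, at every $\alpha_i$, the leading eigenvalue is simple and
$$
v_o^2>1-\varepsilon/4,\qquad \operatorname{sign}(v_ov_{z_j})=\chi_i(\xi^j)\quad\text{for all }j. \tag{6}
$$

The matrix $C_j=I+\mathbf e_o\mathbf e_{z_j}^\top+\mathbf e_{z_j}\mathbf e_o^\top$ is positive semidefinite, so it equals $WY_jY_j^\top W^\top$ for some $Y_j$. Then
$$
F_{Y_j}(\alpha_i)=\operatorname{tr}C_j-1-2v_ov_{z_j}.
$$
By (6), the examples $Y_1,\dots,Y_q$ are shattered with thresholds $\operatorname{tr}C_j-1$. This gives part 2, subject to the size count below.

**Step 3: amplification.** Since all $2^q$ sign vectors occur, some coordinate $j$ changes sign at least $N=\lceil(2^q-1)/q\rceil$ times along the increasing sequence of the $\alpha_i$. Keep $N+1$ points at which it alternates, and put $z=z_j$. For $\eta>0$, let
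$$
M_\pm(\alpha)=M(\alpha)+\eta(\mathbf e_o\pm\mathbf e_z)(\mathbf e_o\pm\mathbf e_z)^\top,\qquad \widehat M=M_+\oplus M_- .
$$
At $\alpha_i$, the leading eigenvalues of the two blocks are $\theta+\eta(v_o\pm v_z)^2+O(\eta^2)$. Their difference is $4\eta v_ov_z+O(\eta^2)$.

For small $\eta$, the leading eigenvalue of $\widehat M(\alpha_i)$ is therefore simple, and its unit eigenvector $u_i$ lies alternately in the first and in the second block. Put $x=\mathbf e_o\oplus0$. By (6), we can fix $\eta$ so that $(x^\top u_i)^2$ is alternately greater than $1-\varepsilon/2$ and equal to $0$.

**Step 4: the calibration error.** Add one more feature:
$$
M^*(\alpha)=\widehat M(\alpha)+R\,e^{\gamma(\alpha-1)}xx^\top .
$$
This again has the form (5), and we take $W$ and $X$ from it. The matrix $WXX^\top W^\top=\widehat M(1)+Rxx^\top$ does not depend on $\gamma$. Fix $R$ so large that
$$
\Big\|\frac{M^*(1)}{\operatorname{tr}M^*(1)}-xx^\top\Big\|_2<\frac\varepsilon4 .
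$$
All $\alpha_i$ lie on one side of $1$, so we can let $|\gamma|\to\infty$ with $\gamma(\alpha_i-1)<0$ for all $i$. Then $M^*(\alpha_i)\to\widehat M(\alpha_i)$. For large $|\gamma|$, every $\alpha_i$ is admissible, and the leading unit eigenvector $u_i^*$ of $M^*(\alpha_i)$ satisfies $|(x^\top u_i^*)^2-(x^\top u_i)^2|<\varepsilon/4$. Hence
$$
\frac{F_X(\alpha_i)}{\|WX\|_F^2}=1-\frac{(u_i^*)^\top M^*(1)\,u_i^*}{\operatorname{tr}M^*(1)}
$$
is alternately less than $\varepsilon$ and greater than $1-\varepsilon$.

**Size.** Both constructions use at most $2q\nu^3+5\le7\nu^4$ rows and columns. Given $n$, take $\nu=\lfloor(n/7)^{1/4}\rfloor$. Pad $W$ with zeros and the diagonal of $X$ with ones to obtain $n\times n$ matrices. Then $q=\Omega(\log^2n)$ and $N\ge(2^q-1)/q=n^{\Omega(\log n)}$, which proves both parts. ∎
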